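# Tabu search and the memory cost of flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergent tabu search lets a heuristic pick any unvisited neighbor, and pays for this freedom with a record of every solution visited. We ask how much of the freedom survives when memory is limited. We measure it by the $n$th root of the number of permitted orders of visiting the $n$ solutions. With unrestricted memory, on connected symmetric $d$-regular neighborhoods, this value is $(1+o(1))d/e$ as $d\to\infty$, for recency memory, frequency memory and tabu tree search alike. For tabu tree search on binary vectors of length $p$ with single-variable moves, the best value attainable with $S$ bits of adaptive memory is $p^{1/3}(\log S)^{2/3}$, up to a factor $O((\log p)^{4/3})$. Here $p\le S\le 2^p$, and fixed tables are not counted as memory. The exponent comes from a further result: the maximum number of dead ends of this search is $(1/3+o(1))2^p$.

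*Keywords:* Tabu search; Tree search; Adaptive memory; Hypercube; Permanent

## 1. Introduction

Suppose that a function is to be minimized over a set $X$ of $n$ solutions, by a search that moves from a solution $x$ to a member of its neighborhood $N(x)$. Throughout, the neighborhoods are symmetric and define a connected simple graph. The principal example is the cube $Q_p$, in which $X=\{0,1\}^p$ and a move changes one variable.

Glover and Hanafi [1] describe several forms of tabu search that are certain to visit all of $X$. Each moves to an unvisited neighbor when there is one, and they differ in what they do otherwise. The method CTS-Simple moves to the least recently visited neighbor (the Aspiration by Default rule) or to the least frequently visited one. Tabu tree search (TTS) backtracks.

The main advantage claimed in [1] for these methods, over branch and bound and reverse search, is the freedom of choice they leave to a heuristic. It is also conjectured there that Aspiration by Default permits a greater variety of search paths than TTS. However, the competing methods need only polynomial memory on $Q_p$, whereas the tabu methods label every solution. This suggests the following question.

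*How much freedom of choice can a convergent tabu search offer if it may remember only $S$ bits?*

We answer the question for TTS on the cube, up to a power of $\log p$. Without a memory limit, the search offers about $p/e$ choices per solution. With $\log S=p^{\alpha}$, for fixed $0<\alpha\le1$, the best possible number is $p^{(1+2\alpha)/3+o(1)}$. With a polynomial number $S\ge p$ of bits it is $p^{1/3+o(1)}$. Only information that depends on earlier choices is counted as memory.

Section 2 defines flexibility and determines it for unrestricted memory. Section 3 finds how often TTS can reach a dead end on the cube. Section 4 proves the tradeoff between memory and flexibility. Section 5 relates the results to earlier work, and Section 6 discusses their interpretation. One construction is deferred to Appendix A.

We write $\log$ for the binary logarithm, and $c,C$ for positive absolute constants that may change between occurrences. Binary vectors are added modulo 2, and $e_i$ is the $i$th unit vector.

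## 2. Flexibility with unrestricted memory

### 2.1. A common framework

A *method* starts from a fixed solution $x_1$ and obeys two assumptions until all of $X$ has been visited.

**Choice assumption (CA).** If the current solution has unvisited neighbors, the search moves to one of them. Any of them may be chosen.

**Recovery assumption (RA).** Otherwise a deterministic rule, which may consult the whole history, takes the search through visited solutions to one that has an unvisited neighbor.

Both versions of CTS-Simple are methods in this sense, once a rule for ties among visited solutions is fixed. So is TTS, which recovers by backing up toward the root of its depth-first tree.

A *run* is an order $x_1,\dots,x_n$ in which the method can visit the solutions for the first time. By RA, a run determines the whole trajectory. In particular, $x_1,\dots,x_t$ determine the solution $u_t$ from which $x_{t+1}$ is chosen.

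We call $x_t$ a *dead end* if it has no unvisited neighbor when first reached. If $x_t$ is not a dead end, then $u_t=x_t$. The dead ends of a run form an independent set, because the earlier of two adjacent solutions cannot be one.

The *flexibility* of a family $\mathcal R$ of runs is $|\mathcal R|^{1/n}$, its effective number of choices per solution. The flexibility of a method is that of the family of all its runs.

### 2.2. Regular neighborhoods

We use the theorem of Egorychev [2] and Falikman [3] in the following form:

$$\text{a $b$-regular bipartite graph with $M$ vertices on each side has at least $(b/e)^M$ perfect matchings.}\tag{1}$$

**Theorem 1.** *On a connected $d$-regular graph, every method satisfying CA and RA has flexibility $(1+o(1))d/e$ as $d\to\infty$. The error is uniform over graphs and methods.*

The lower bound uses the observation, due to Vishnoi [4], that (1) forces most cycle covers to have few cycles. The upper bound uses a potential in the spirit of matrix scaling [5].

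**Proof.** *Lower bound.* By (1), at least $(d/e)^n$ permutations $\sigma$ of $X$ satisfy $\sigma(x)\in N(x)$ for all $x$. Put $j=\lceil 2n/\ln d\rceil$. If $\sigma$ has at least $j$ cycles, it is determined by a set of $j$ solutions on distinct cycles together with its values outside this set. The number of such $\sigma$ is therefore at most
$$2^nd^{n-j}\le(2/e)^n(d/e)^n .$$
Hence, for large $d$, at least $\frac12(d/e)^n$ of the permutations have fewer than $j$ cycles.

Given one of these, generate a run by moving from $x_t$ to $\sigma(x_t)$ whenever the latter is unvisited, and by making any permitted choice otherwise. The run lists the cycles of $\sigma$ one after another. Thus $\sigma$ can be recovered from the run and the set of times at which a cycle is completed. This set has at most $2n/\ln d$ elements, so there are $e^{o(n)}$ possibilities for it. The lower bound follows.

*Upper bound.* Put $\varepsilon=d^{-1/4}$, $D=(1+\varepsilon)d$ and $\psi(W)=\varepsilon^{-2}\exp(\varepsilon^2(W-D))$. For $U\subseteq X$ and positive weights $(w_v)_{v\in U}$, write $W_u=\sum_{v\in N(u)\cap U}w_v$, and define
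$$\Psi(U)=\min_w\Big\{\sum_{v\in U}(\varepsilon w_v-\ln w_v)+\sum_{u\in X}\psi(W_u)\Big\}.$$
The expression tends to infinity when a weight tends to $0$ or $\infty$, so the minimum is attained. At a minimizer,
$$\varepsilon w_v+w_v\sum_{u\in N(v)}\psi'(W_u)=1\qquad(v\in U).\tag{2}$$

Equation (2) gives $w_v\psi'(W_u)\le1$ for $v\in N(u)\cap U$. Summing over $v$ yields $W_u\psi'(W_u)\le d$. Since $\psi'\ge1$ on $[D,\infty)$, we conclude that $W_u\le D$ for every $u$.

Equation (2) also gives $w_v\le1/\varepsilon$, and hence
$$\psi(W)-\psi(W-w_v)=\varepsilon^{-2}\psi'(W)\big(1-e^{-\varepsilon^2w_v}\big)\ge(1-\varepsilon)w_v\psi'(W).$$
Delete $v$ from $U$ and keep the other weights. By (2),
$$\Psi(U\setminus\{v\})\le\Psi(U)+\ln w_v-\varepsilon w_v-(1-\varepsilon)(1-\varepsilon w_v)\le\Psi(U)+\ln w_v-1+\varepsilon .$$
Consequently, for every $u\in X$,
$$\sum_{v\in N(u)\cap U}e^{\Psi(U\setminus\{v\})}\le De^{\varepsilon-1}e^{\Psi(U)}.$$

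Since $\Psi(\emptyset)\ge0$, induction on $|U|$ shows that a partial run with unvisited set $U$ has at most $(De^{\varepsilon-1})^{|U|}e^{\Psi(U)}$ completions. Finally, taking all weights equal to 1 gives
$$\Psi(U)\le\varepsilon n+nd^{1/2}\exp(-d^{1/4})=o(n).\qquad\square$$

**Remark 1.** On regular neighborhoods of growing degree, the numbers of runs of Aspiration by Default and of TTS agree within a factor $e^{o(n)}$. The advantage conjectured in [1] therefore cannot appear in the leading term of the number of choices per solution. Theorem 1 does not compare the exact counts.

## 3. Dead ends of tabu tree search

Call a path in a cube a *spine* if its two ends are adjacent and the vertices it omits form an independent set. The following lemma is proved in Appendix A.

**Lemma 1.** *For all large $k$, the cube $Q_k$ has a spine that omits at least $(1/3-C/\sqrt k)2^k$ vertices.*

**Theorem 2.** *The maximum number of dead ends in a run of TTS on $Q_p$ is $(1/3+O(p^{-1/2}))2^p$.*

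The upper bound extends to trees the edge count behind Forcade's bound for maximal matchings of the cube [6].

**Proof.** Translate the spine of Lemma 1 so that it starts at $x_1$. TTS may follow it to its end, and every omitted vertex is then a dead end. This gives the lower bound.

Now consider any run, with $\ell$ dead ends. These are the leaves of its depth-first tree. As in any such tree, each edge of the graph joins a vertex to one of its ancestors.

Call a vertex *heavy* if its subtree has at least $\sqrt p$ vertices, and *light* otherwise. For $p\ge2$ no dead end is heavy. The heavy vertices form a rooted tree with at most $n/\sqrt p$ leaves, so they can be partitioned into at most $n/\sqrt p$ paths. Hence all but at most $n/\sqrt p$ of them can be matched in adjacent pairs. There are at most $(n-\ell)/2$ pairs.

We count the $p\ell$ edges incident with dead ends by their other endpoints. If $u,v$ is a matched pair, then $u+e_i$ and $v+e_i$ are adjacent, so at most one of them is a dead end. The pair thus accounts for at most $p$ edges. An unmatched heavy vertex also accounts for at most $p$. A light vertex accounts for fewer than $\sqrt p$, because a dead end adjacent to it must be its descendant. Therefore
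$$p\ell\le \frac{p(n-\ell)}2+2n\sqrt p,$$
which gives $\ell\le n/3+4n/(3\sqrt p)$. $\square$

**Remark 2.** Reverse jump TTS, in the form given in Remark 7 of [1], makes one jump after each dead end except the last. Counting a jump as one move, it makes $n+\ell-2$ moves. Its worst case on binary vectors is therefore $(4/3+O(p^{-1/2}))2^p$ moves.

## 4. Flexibility with limited memory

### 4.1. Implementations

A search that cannot record its history may still follow a method, provided it declares some of the choices in CA tabu. We formalize this as follows.

**Storage assumption (SA).** After $t$ solutions have been visited, the memory is in one of at most $2^S$ states. The state for $t=1$ is fixed. For $t<n$, the value of $t$ and the state determine a nonempty list of candidates for $x_{t+1}$. Together with the candidate chosen, they determine the next state. Every sequence that can be produced in this way is a run of the method.

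We call such a device an *$S$-bit implementation* of the method. Its flexibility is that of the family of runs it can produce. No charge is made for computation, for fixed tables or for the counter $t$.

### 4.2. An upper bound for all methods

We need the edge-isoperimetric inequality [7]: a set of $L$ vertices of a cube spans at most $\frac12L\log L$ edges. The proof below combines it with the splicing argument familiar from branching programs [8].

**Theorem 3.** *Let $2\le p\le S\le2^p$ and $0\le\beta\le1$. Consider an $S$-bit implementation of any method on $Q_p$. If each run it produces has at most $\beta n$ dead ends, its flexibility is at most $Cp^\beta(\log S)^{1-\beta}$.*

**Proof.** Suppose that two runs are in the same state at time $t$. The continuation of the first is then a permitted continuation of the second. Both resulting sequences are permutations of $X$, so the two runs have visited the same set by time $t$.

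Put $m=\lceil\log S\rceil\le p$ and $L=2^m$. The *signature* of a run consists of its states at times $L,2L,\dots,n$ and the set of times at which it reaches a dead end. There are at most $2^{Sn/L}2^n\le4^n$ signatures.

Fix a signature. It determines the set of solutions first visited in each of the $n/L$ consecutive periods of length $L$. Call these sets *blocks*, and let $g(x)$ be the number of neighbors of $x$ in its own block. The isoperimetric inequality gives $\sum_xg(x)\le mn$.

Call a time $t<n$ *special* if it is a dead-end time or a multiple of $L$. The number $s$ of special times is at most $\beta n+n/p$. Generate a random sequence from $x_1$ as follows. At a special time, choose $x_{t+1}$ uniformly from the $p$ neighbors of $u_t$. At any other time, choose it uniformly from the $g(x_t)$ neighbors of $x_t$ in its block. Stop if this is impossible or if the sequence ceases to be a partial run.

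Since $g\le me^{g/m}$, each run with the fixed signature is generated with probability
$$p^{-s}\prod_{t\text{ not special}}g(x_t)^{-1}\ \ge\ p^{-s}m^{-(n-s)}e^{-n}.$$
There are thus at most $(em)^n(p/m)^s$ such runs. Summing over signatures, the flexibility is at most $4em(p/m)^{\beta+1/p}$. The result follows because $p^{1/p}$ is bounded. $\square$

**Corollary to Theorem 3.** *For $2\le p\le S\le2^p$, every $S$-bit implementation of a method on $Q_p$ has flexibility at most $C\sqrt{p\log S}$. Hence any method needs $2^{\Omega(p)}$ bits to retain a fixed positive fraction of its unrestricted flexibility.*

**Proof.** An independent set of $Q_p$ has at most $n/2$ vertices, so we may take $\beta=1/2$. The second statement follows from Theorem 1. $\square$

### 4.3. The tradeoff for tabu tree search

Let $\varphi(p,S)$ be the largest flexibility of an $S$-bit implementation of TTS on $Q_p$.

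**Theorem 4.** *For all large $p$ and all $S$ with $p\le S\le2^p$,*
$$c\,\frac{p^{1/3}(\log S)^{2/3}}{(\log p)^{4/3}}\ \le\ \varphi(p,S)\ \le\ C\,p^{1/3}(\log S)^{2/3}.$$

The implementation that attains the lower bound has two phases. It first follows a path through about two thirds of the cube, making its choices inside subcubes small enough to be remembered. It then collects the remaining solutions in groups of average size $\Omega(p)$, each group in any order. We need one operation on spines and two lemmas.

Call two spines *equivalent* if they have the same first vertex, last vertex and vertex set. Let $P$ be a spine of $Q_h$ from $v$ to $v+e_i$, with omitted set $I$. Let $y_1,\dots,y_{2^q}$ be a Hamiltonian path of $Q_q$, where $q\ge1$. We call $Q_h\times\{y_t\}$ the *fiber* over $y_t$.

To *repeat* $P$ along this path is to traverse, fiber by fiber, $P$ for odd $t$ and $P+e_i$ for even $t$. The pieces join into a path from $(v,y_1)$ to $(v,y_{2^q})$, which omits the same fraction of vertices as $P$.

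The omitted set is again independent. Indeed, adjacent vertices of $Q_q$ have indices of opposite parity, and $I\cap(I+e_i)=\emptyset$. In particular, the result is a spine if $y_{2^q}$ is adjacent to $y_1$. All of this remains true if different equivalent spines are used in different fibers.

We also use the theorem of Beneš [9]: for $\lambda\ge1$, every permutation of the vertices of $Q_\lambda$ is a product of $2\lambda-1$ permutations, each of which preserves all coordinates except one specified coordinate.

**Lemma 2.** *Let $p$ be large, $k=\lceil\log^2p\rceil$ and $r=\lceil2\log p\rceil$. Let $b$ be a positive integer with $h=kb+r\le p$. Then $Q_h$ has a nonempty family of at least $(cb^{1-\theta})^{2^h}$ equivalent spines, where $\theta\ge1/3-C/\log p$ is the fraction of vertices they omit. For $b=1$ a single spine suffices.*

**Proof.** Let $P$ be the spine of $Q_k$ given by Lemma 1, and let $\theta$ be the fraction it omits. It has steps in all $k$ directions, since otherwise it would omit a whole facet. Repeat $P$ around a Hamiltonian cycle of $Q_r$. This gives a spine $v_1,\dots,v_T$ of $Q_{k+r}$, made of $2^r\ge p^2$ translates of $P$. If $b=1$ we are done, so let $b\ge2$.

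Put $\Lambda=(Q_{b-1})^k$ and $M=|\Lambda|$, so that $Q_h=Q_{k+r}\times\Lambda$. For $a=(a_1,\dots,a_k)\in\Lambda$, let $\pi(a)\in Q_{k+r}$ list the parities of $a_1,\dots,a_k$, followed by $r$ zeros. Each vertex of $Q_h$ has a unique representation
$$[v,a]=(v+\pi(a),a).$$
Its neighbors are the vertices $[v+e_i,a]$ for $i\le k+r$, and the vertices $[v+e_i,a']$ for $i\le k$, where $a'$ is obtained from $a$ by changing one bit of $a_i$. It follows that the vertices $[v,a]$ with $v\notin\{v_1,\dots,v_T\}$ form an independent set of density $\theta$.

Call a permutation $g$ of $\Lambda$ *legal at step $t$* if $[v_t,a]$ is adjacent to $[v_{t+1},g(a)]$ for all $a$. The identity is always legal. If step $t$ has direction $i\le k$, the legal permutations are the perfect matchings of a $b$-regular bipartite graph. By (1), there are then at least $(b/e)^M$ of them.

Fix a permutation $\rho$ of $\Lambda$ consisting of a single cycle. A sequence $g_1,\dots,g_{T-1}$ of legal permutations defines $M$ disjoint paths covering all the vertices $[v_t,a]$. If $g_{T-1}\cdots g_1=\rho$, the edges from $[v_T,a]$ to $[v_1,a]$ join these paths into one cycle. Deleting the joining edge with $a=0$ leaves a spine from $[v_1,0]$ to $[v_T,0]$. Distinct sequences give distinct, equivalent spines.

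A permutation that can change only one specified bit of $a_i$ is legal at every step of direction $i$. Each translate of $P$ contains such a step, and $\Lambda$ has dimension at most $p$. By the theorem of Beneš, the last $2p$ translates can therefore realize any permutation of $\Lambda$.

We may thus choose the $g_t$ freely inside all the other translates, and still make the product equal to $\rho$. The number of free steps is
$$F=(2^r-2p)\big((1-\theta)2^k-1\big),$$
so that $(1-\theta-C/p)2^h\le MF\le2^h$. As $b\le p$, the number of spines is at least $(b/e)^{MF}\ge(cb^{1-\theta})^{2^h}$. $\square$

A set of vertices is *dominating* if every vertex outside it has a neighbor in it. The cube $Q_j$ has a dominating set of size at most $2^{j+1}/j$. To obtain one, require the first $2^i-1$ coordinates to form a word of the Hamming code, with $i$ as large as possible.

**Lemma 3.** *For all large $q$, the cube $Q_q$ has a Hamiltonian path with a final segment $Y$ that is dominating and has at most $C2^q/q$ vertices.*

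**Proof.** Write $Q_q=Q_a\times Q_j$ with $a=\lfloor q/2\rfloor$. Let $D$ be a dominating set of $Q_j$ as above. Take a Hamiltonian cycle $g_1,\dots,g_R$ of $Q_{a-1}$, and call the pair $\{(0,g_i),(1,g_i)\}\subset Q_a$ *rung $i$*. For $1\le i<R$, rungs $1,\dots,i$ are covered by a path between the two vertices of rung 1. Likewise, rungs $i+1,\dots,R$ are covered by a path between the two vertices of rung $R$.

Put $i(z)=1$ for $z\in D$, and $i(z)=R-1$ for the other $z\in Q_j$. Go along a Hamiltonian path of $Q_j$, covering rungs $1,\dots,i(z)$ over each $z$ and changing fibers in rung 1. In the last fiber, step from rung 1 to rung $R$. Then return along the path of $Q_j$, covering the remaining rungs and changing fibers in rung $R$.

Let $Y$ be the return pass. It has at most $|D|2^a+2^{j+1}\le C2^q/q$ vertices. A vertex in rung 1 has a neighbor in rung $R$, which lies in $Y$. Any other vertex outside $Y$ lies over some $z\notin D$. It has a neighbor in the same rung over a member of $D$, and that neighbor lies in $Y$. $\square$

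**Proof of Theorem 4.** By Theorem 2, we may apply Theorem 3 with $\beta=1/3+O(p^{-1/2})$. Since $p^{O(1/\sqrt p)}$ is bounded, this gives the upper bound.

For the lower bound, take $k$ and $r$ as in Lemma 2, and put
$$m=\log S,\qquad b=\max\{1,\lfloor m/(4k)\rfloor\},\qquad h=kb+r,\qquad q=p-h.$$
Then $b\ge m/(8k)$. If $b\ge2$, we have $h\le m/2\le p/2$. If $b=1$, we have $h=k+r\le p/2$ for large $p$. In both cases $q\ge p/2$.

Let $\mathcal P$ be the family of Lemma 2, taken to be a single spine if $b=1$. Take the Hamiltonian path of $Q_q$ and its final segment $Y$ from Lemma 3. After a translation, the construction below starts at $x_1$.

*First phase.* Repeat spines of $\mathcal P$ along the Hamiltonian path. Over vertices outside $Y$, permit any member of $\mathcal P$. Over $Y$, use one fixed member. Each move goes to an unvisited neighbor, so it is a move of TTS.

The counter $t$ identifies the current fiber. The state records only the part of the spine already traversed in that fiber, and the candidates are the moves that extend it toward a permitted spine. If $b=1$, no state is needed. Otherwise the number of states is at most $h^{2^h}\le2^{4^h}\le2^S$.

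Since $|Y|/2^q=O(1/p)$ and $b\le p$, the first phase can be carried out in at least $(cb^{1-\theta})^n$ ways.

*Second phase.* The unvisited solutions now form a fixed independent set $I$ of size $K=\theta n$. TTS backs up along the path and visits each member of $I$ from its last neighbor on the path. Let $I(u)$ be the set of members of $I$ whose last neighbor is $u$.

Every $(x,y)\in I$ has a neighbor over $Y$. If $y\in Y$, take a neighbor in the same fiber. Otherwise use the fact that $Y$ is dominating. This neighbor is on the path, because $I$ is independent.

The part of the path over $Y$ is fixed and comes last. Hence the sets $I(u)$ do not depend on the choices made in the first phase, and they are empty except for the $H=2^h|Y|\le Cn/p$ vertices $u$ over $Y$.

Permit each set $I(u)$ to be visited in any order. The counter $t$ identifies $u$, and the state records which members of $I(u)$ have been visited. This takes at most $p\le S$ bits. A multinomial coefficient with $H$ parts and total $K$ is at most $H^K$, so the number of ways to carry out the second phase is
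$$\prod_u|I(u)|!\ \ge\ \frac{K!}{H^K}\ \ge\ \Big(\frac K{eH}\Big)^K\ \ge\ (cp)^{\theta n}.$$

Combining the two phases gives
$$\varphi(p,S)\ge cb^{1-\theta}p^\theta=cb^{2/3}p^{1/3}(p/b)^{\theta-1/3}.$$
The last factor is at least $p^{-C/\log p}=2^{-C}$. Substituting $b\ge m/(8k)$ completes the proof. $\square$

## 5. Comparisons with earlier work

Brégman's inequality [10] bounds the number of cycle covers of a $d$-regular graph by $(d!)^{n/d}$. Permanent estimates of this kind are the standard route to counting Hamiltonian cycles, as in Krivelevich [11] for pseudo-random graphs and Feder and Subi [12] for the cube. Christoph et al. [13] sharpen the estimate of [4] for the number of cycles in a typical cover. In all these objects each vertex has one successor. A search may depart from the same solution many times, and its recovery rule selects that solution in the light of the history. Theorem 1 shows that this adaptivity leaves the constant $1/e$ unchanged.

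Forcade [6] proved that the smallest maximal matching of $Q_p$ has $(1/3+o(1))2^p$ edges. Lemma 1 shows that the vertices outside an independent set of density $1/3-o(1)$ can be placed on a single path, which is stronger than matching them. Theorem 2 shows that branching gains nothing further, to first order. For unrestricted spanning trees of the cube, almost all vertices can be leaves [14]. Maximizing the number of leaves of a depth-first tree in a general graph is NP-hard; see Sam et al. [15].

Reverse search [16] saves memory by fixing its tree in advance. The balance between memory and flexibility is discussed qualitatively in Section 5 of [1]. We know of no earlier quantitative tradeoff between the two.

## 6. Practical considerations

Consider complete depth-first branch and bound on $p$ binary variables, with the branching variable and its first value chosen freely at each node. The number $B_p$ of possible searches satisfies $B_p=2pB_{p-1}^2$, with $B_0=1$. Its flexibility is therefore $\prod_{j\le p}(2j)^{2^{-j}}<4$. This gives the following comparison on $Q_p$, where polynomial memory means $p\le S\le p^{O(1)}$.

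| Search | Adaptive memory | Choices per solution |
|---|---|---|
| Depth-first branch and bound | polynomial | less than 4 |
| Any search confined to Hamiltonian paths | polynomial | $O(\log p)$ |
| TTS, best implementation | polynomial | $p^{1/3+o(1)}$ |
| TTS or CTS-Simple | unrestricted | $(1+o(1))p/e$ |

Thus TTS keeps an unbounded advantage over branch and bound with polynomial memory, and it needs its backtracking steps to exceed $O(\log p)$. A fixed fraction of its full flexibility requires exponential memory, whatever data structure is used.

These statements have a definite scope. Flexibility counts permitted orders and does not measure their value to a particular heuristic. The bounds concern searches that obey CA, and so exclude those that revisit a solution while an unvisited neighbor is available. The construction in Theorem 4 uses fixed tables, which SA does not charge for, while the upper bounds hold even with such tables.

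Two questions remain open. One is whether the factor $(\log p)^{4/3}$ in Theorem 4 can be removed. The other is the exponent of $p$ for Aspiration by Default with polynomial memory, which the Corollary bounds by $1/2$.

## Appendix A. Construction of a spine

**Proof of Lemma 1.** Write $k=2a+j$, where $j$ is $\lceil\log k\rceil+2$ or $\lceil\log k\rceil+3$. Put $B=Q_a\times Q_a$, so that $Q_k=B\times Q_j$. Call a subset of $B$ *small* if it has $O(|B|/\sqrt k)$ elements. Color each vertex of $B$ by its number of ones modulo 3. Each color class has $|B|/3+O(1)$ elements.

*Step 1: two systems of paths.* The cube $Q_a$ can be partitioned into $\binom a{\lfloor a/2\rfloor}=O(2^a/\sqrt a)$ chains, each a path along which the number of ones increases [17]. Products of two chains partition $B$ into rectangular grids.

Let $H_0$ consist of the vertices of colors 1 and 2 and the grid edges between them. Define $H_1$ in the same way from colors 0 and 1. Each component of $H_i$ lies in two consecutive diagonals of a grid, so it is a path, possibly a single vertex. An interior vertex of a grid has degree 2 in each $H_i$ that contains it. The ends of the paths therefore form a small set.

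*Step 2: adjusting the ends.* Take a dominating set of $B$ of size $O(|B|/k)$. As long as it is disconnected, two of its components can be joined by adding at most two vertices. This produces a small connected dominating set $F_0$.

Let $F$ consist of $F_0$ and all vertices of color 1 that are ends of paths in $H_0-F_0$ or in $H_1-F_0$. Then $F$ is connected and dominating. Deleting a vertex creates at most two new ends in each system. Hence $F$ is small, and so is the set of ends in $H_0-F$ and $H_1-F$.

Vertices of color 1 are pairwise nonadjacent, so those that remain still have degree 2 in both systems. Thus all ends in $H_0-F$ have color 2, and all ends in $H_1-F$ have color 0.

*Step 3: disjoint cycles.* Let $\Gamma=(y_0,\dots,y_{2^j-1})$ be a Hamiltonian cycle of $Q_j$, with indices taken modulo $2^j$. Define
$$J=\{(x,y_t):t\text{ even, }x\text{ of color }0\}\ \cup\ \{(x,y_t):t\text{ odd, }x\text{ of color }2\}.$$
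This set is independent and has density $1/3+O(1/|B|)$.

For each $x\in F$, take the cycle $\{x\}\times\Gamma$. For each component $P$ of $H_i-F$, $i=0,1$, form a cycle as follows. Traverse $P$ over each $y_t$ with $t\equiv i\pmod 2$, in alternating directions. On reaching an end $x$ over $y_t$, move through $(x,y_{t+1})$ to $(x,y_{t+2})$. The walk closes because $2^{j-1}$ is even. If $P$ is a single vertex $x$, the cycle is $\{x\}\times\Gamma$.

By Step 2, the intermediate vertices $(x,y_{t+1})$ belong to $J$. The cycles are therefore pairwise disjoint, and they cover every vertex outside $J$. They use a vertex of $J$ only if its $B$-coordinate is in $F$ or is an end of a path. The uncovered vertices thus form a subset of $J$ of density at least $1/3-C/\sqrt k$.

*Step 4: merging the cycles.* Assign to each cycle a *port* in $B$, namely its vertex of $F$ or one end of its path. Different cycles have different ports. A cycle with port $x$ contains at least $2^{j-1}\ge2k$ edges of $\{x\}\times\Gamma$, and it contains all of them if $x\in F$.

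Form a tree on the ports by taking a spanning tree of $F$ and attaching every other port to a neighbor in $F$. For each tree edge $xx'$, choose an edge $\gamma$ of $\Gamma$ such that $\{x\}\times\gamma$ and $\{x'\}\times\gamma$ lie on the two corresponding cycles. There are at least $2k$ candidates, since one of $x,x'$ belongs to $F$. Each tree edge meets fewer than $2k$ others, so tree edges that meet can be given different choices.

For each tree edge in turn, replace its two chosen edges by the other two sides of the square they span. No edge is removed twice, and each replacement merges two different cycles. At the end there is a single cycle on the same set of vertices. Deleting one of its edges gives the required spine. $\square$
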